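# Sharp Wasserstein rates for discretizing the inner layer of shallow Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shallow Gaussian process is a Gaussian random field whose covariance kernel has random parameters. Sampling it is expensive because every parameter value needs its own factorization. We ask how accurately its law can be reproduced by mixing $m$ fixed Gaussian measures. For a Matérn field of smoothness $\nu$ on a bounded domain in $\mathbb R^\ell$ with random correlation length, the optimal Wasserstein error has exact order $m^{-1-2\nu/\ell}$. Composite Gauss quadrature in the parameter attains this order, and no choice of means and covariances improves it. We also determine the exact order when the smoothness is random as well, and the exact exponent when the variance is. The latter changes form at $\ell=4$. The upper bounds rest on a dimension-free transport inequality for covariance mixtures with matching moments.

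## 1. Introduction

Gaussian random fields are a standard model for unknown functions in spatial statistics and uncertainty quantification. Their correlation length, variance and smoothness are rarely known and are often modelled as random. Following Kressner, Latz, Massei and Ullmann [8], we call the resulting two-layer model a *shallow Gaussian process*. The inner layer draws a parameter $\theta\in\Theta$ from a probability measure $\mu'$. The outer layer draws a field in $L^2(D)$, $D\subset\mathbb R^\ell$, from $M(\cdot|\theta):=\mathrm N(0,C(\theta))$. The law of the field is
$$\mu:=\mu'M=\int_\Theta \mathrm N(0,C(\theta))\,\mu'(\mathrm d\theta).$$

Each draw of $\theta$ calls for a new factorization of $C(\theta)$. In [8] this cost is reduced by a parameter-dependent adaptive cross approximation (ACA), whose error is controlled in the Wasserstein distance
$$W_2(\mu,\widehat\mu)^2:=\inf\{\mathbb E\|X-\widehat X\|^2: X\sim\mu,\ \widehat X\sim\widehat\mu\}.$$
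That method, like those in [7, 9], compresses the covariance and leaves the parameter continuous. We ask how many different Gaussians are needed in the first place. That is, we study
$$\mathcal E_m:=\inf W_2\Big(\mu,\ \sum_{j=1}^m w_j\,\mathrm N(b_j,\Sigma_j)\Big),$$
where the infimum runs over all probability weights, means and covariance operators.

Grids over covariance parameters are common in practice [12]. The direct way to analyze them is to couple the parameters first and the Gaussians afterwards, as in the mixture distance of [5]. For $p$ parameters this leads to the quantization rate $m^{-1/p}$. For general measures on Hilbert spaces, finite Gaussian mixtures are known to be dense in $W_2$ [10]. Sharp results exist for *location* mixtures in fixed dimension. Ma, Wu and Yang [11] determine the optimal number of components on the real line in several $f$-divergences, refining the local moment matching of [15]. Chen and Niles-Weed [4] show that matching moments also governs $W_2$. These results do not carry over to random fields. For instance, Matérn measures that differ only in correlation length are mutually singular [13, 16], so there are no densities to expand. To our knowledge, neither a rate beyond quantization nor a lower bound for $\mathcal E_m$ was known.

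Our main result is that, for a Matérn field with random correlation length,
$$\mathcal E_m\asymp m^{-1-2\nu/\ell}.$$
The exponent has a simple explanation. The first $N$ Karhunen–Loève coefficients reveal the parameter only up to $N^{-1/2}$. For $N\ll m^2$ they cannot distinguish a good $m$-point rule from $\mu'$. Only the later coefficients must be moved, by a relative amount $1/m$. The error is therefore $1/m$ times the truncation error at rank $m^2$. We also prove the following.

- If the smoothness is also random, with smallest value $\underline\nu$, then $\mathcal E_m\asymp m^{-1/2-\underline\nu/\ell}(\log m)^{-1-\underline\nu/\ell}$.
- If correlation length and variance are random, then $\mathcal E_m=m^{-1-2\nu/\ell+o(1)}$ for $\ell\le4$, so the second parameter is almost free. For $\ell\ge5$, $\mathcal E_m\asymp m^{-(\ell+2\nu)/(2\ell-4)}$.
- For the Gaussian kernel with random correlation length, $\mathcal E_m\lesssim\exp(-cm^{2/(\ell+4)})$. Here we have no matching lower bound.

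Section 2 proves two general inequalities, one for each direction. Section 3 describes the quadrature rules. Section 4 applies both to isotropic kernels, and Section 5 concludes.

## 2. Error analysis

### 2.1. Mixing measures with common moments

Let $C(z)$, for $z\in\mathbb R^p$ with $|z|<R$, be covariance operators with uniformly bounded trace on a separable Hilbert space, and let $M(\cdot|z)=\mathrm N(0,C(z))$. Let $C(0)$ be injective, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and orthonormal eigenvectors $\phi_j$. Put
$$E_{ij}(z):=\frac{\langle C(z)\phi_i,\phi_j\rangle}{\sqrt{\lambda_i\lambda_j}}-\delta_{ij}.$$

**Assumption 2.1.** Each $E_{ij}$ extends holomorphically to $\{z\in\mathbb C^p:|z|<R\}$, and on this ball $\sum_i|E_{ij}(z)|^2\le a_j|z|^2$ for some numbers $a_j$.

We write $S_j:=R^{-2}+a_1+\dots+a_j$. This quantity plays the role of the Fisher information in the first $j$ coefficients.

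We need Gaussian densities with complex covariance. Fix $\epsilon:=1/32$. For a complex symmetric $N\times N$ matrix $F$ with $\|F\|_F<1$, let
$$\gamma_F(x):=(2\pi)^{-N/2}\exp\big(-\tfrac12\operatorname{trace}\log(\mathrm{Id}+F)-\tfrac12x^T(\mathrm{Id}+F)^{-1}x\big).$$
We set $\gamma:=\gamma_0$, and $L^q$ refers to the measure $\gamma(x)\,\mathrm dx$ on $\mathbb R^N$.

**Lemma 2.2.** *If $\|F\|_F\le\epsilon$, then $\gamma_F/\gamma$ and $\gamma/\gamma_F$ have $L^8$ norm at most $2$.*

*Proof.* With $Q=F(\mathrm{Id}+F)^{-1}$ we have $\|Q\|_F\le1/16$ and
$$\log(\gamma_F/\gamma)=\tfrac12(x^TQx-\operatorname{trace}Q)+\tfrac12\operatorname{trace}\big(Q-\log(\mathrm{Id}+F)\big).$$
The power series of the last term starts with $F^2$, and its modulus is at most $\frac12\sum_{i\ge2}\epsilon^i\le\epsilon^2$. Diagonalize the real symmetric matrix $\operatorname{Re}Q$ and use $\mathbb Ee^{t(g^2-1)}\le e^{2t^2}$ for $g\sim\mathrm N(0,1)$ and $|t|\le1/4$. This gives $\int|\gamma_F/\gamma|^{\pm8}\gamma\,\mathrm dx\le\exp(32\|Q\|_F^2+8\epsilon^2)\le2$. ∎

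**Theorem 2.3.** *Let Assumption 2.1 hold and let $h<R$. Let $\pi,\widehat\pi$ be probability measures on $\{z\in\mathbb R^p:|z|\le h\}$ with the same moments up to degree $r\ge0$. Then, with an absolute constant $K$,*
$$W_2(\pi M,\widehat\pi M)^2\le Kh^2\sum_j\lambda_ja_j\min\{1,Kh^2S_j\}^r. \tag{2.1}$$

*Proof.* The projections of both measures onto $\operatorname{span}(\phi_1,\dots,\phi_n)$ converge in $W_2$ as $n\to\infty$. We may therefore work in $\mathbb R^n$, with $C(z)=\Lambda^{1/2}(\mathrm{Id}+E(z))\Lambda^{1/2}$ and $\Lambda=\operatorname{diag}(\lambda_j)$. Let
$$R_j:=\epsilon S_j^{-1/2}\le\epsilon R,$$
and let $N$ be the number of indices $j\le n$ with $h\le R_j/2$.

*Step 1: the coordinates $j>N$.* Fix a real $z$ with $|z|\le h$, and partition $E(z)$ after row and column $N$ into blocks $E^{11},E^{12},E^{21},E^{22}$. The first $N$ columns have Frobenius norm at most $1/2$. Hence $B:=E^{21}(\mathrm{Id}+E^{11})^{-1/2}$ satisfies $\|B\|_2\le1$. The Schur complement $P:=\mathrm{Id}+E^{22}-BB^T$ is positive semidefinite. Set
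$$G=\begin{pmatrix}(\mathrm{Id}+E^{11})^{1/2}&0\\B&P^{1/2}\end{pmatrix},\qquad \widetilde G=\begin{pmatrix}(\mathrm{Id}+E^{11})^{1/2}&0\\0&\mathrm{Id}\end{pmatrix},$$
so that $GG^T=\mathrm{Id}+E(z)$. For the unit vector $e_j$ of a coordinate $j>N$,
$$\|B^Te_j\|\le h\sqrt{2a_j},\qquad\|(P^{1/2}-\mathrm{Id})e_j\|\le\|(P-\mathrm{Id})e_j\|\le(1+\sqrt2)h\sqrt{a_j}.$$
Apply $\Lambda^{1/2}G$ and $\Lambda^{1/2}\widetilde G$ to the same standard normal vector. This coupling shows that replacing $G$ by $\widetilde G$ moves each of the two mixtures by a squared distance of at most
$$8h^2\sum_{j>N}\lambda_ja_j. \tag{2.2}$$
After the replacement, the last $n-N$ coordinates are independent of the first $N$ and have the same law under both mixtures. It remains to compare the first $N$ coordinates.

*Step 2: a triangular flux.* For $j\le N$, let $F_j(z)$ be the leading $j\times j$ block of $E(z)$, padded with zeros to size $N\times N$. Then
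$$F_j-F_{j-1}=e_jd_j^T+d_je_j^T,\qquad d_j:=(E_{1j},\dots,E_{j-1,j},\tfrac12E_{jj},0,\dots,0)^T.$$
For real $z$ and $F_{j,t}:=(1-t)F_{j-1}+tF_j$, the heat equation reads $\partial_t\gamma_{F_{j,t}}=\partial_{x_j}(d_j^T\nabla\gamma_{F_{j,t}})$. Integrating in $t$ and summing over $j$ gives
$$\gamma_{F_N(z)}-\gamma=\sum_{j\le N}\partial_{x_j}U_j(z,\cdot),\qquad U_j(z,x):=-\int_0^1d_j^T(\mathrm{Id}+F_{j,t})^{-1}x\;\gamma_{F_{j,t}}(x)\,\mathrm dt. \tag{2.3}$$

The point of this choice is that $U_j$ involves only the leading $j\times j$ block. For complex $|z|\le R_j$ we have $\|F_{j,t}\|_F\le\epsilon$ and $\|d_j\|\le R_j\sqrt{a_j}$. Thus $U_j(\cdot,x)$ is holomorphic near this ball. Lemma 2.2 and Hölder's inequality give
$$\|U_j(z,\cdot)/\gamma\|_{L^4}\le K_1R_j\sqrt{a_j}\qquad(|z|\le R_j)$$
with an absolute constant $K_1$.

For real $0<|z|\le h$, the remainder of the degree $r$ Taylor polynomial of $U_j(\cdot,x)$ at $0$ equals
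$$\frac1{2\pi \mathrm i}\oint_{|\zeta|=R_j}\frac{|z|^{r+1}\,U_j(\zeta z/|z|,x)}{\zeta^{r+1}(\zeta-|z|)}\,\mathrm d\zeta .$$
The polynomial itself integrates to zero against $\pi-\widehat\pi$. By Minkowski's inequality, $V_j:=\int U_j(z,\cdot)\,(\pi-\widehat\pi)(\mathrm dz)$ therefore satisfies
$$\|V_j/\gamma\|_{L^4}\le4K_1h\sqrt{a_j}\,(h/R_j)^r. \tag{2.4}$$

*Step 3: from flux to transport.* As in [4], we interpolate the densities linearly:
$$q_t:=\int\gamma_{F_N(z)}\,\big(t\pi+(1-t)\widehat\pi\big)(\mathrm dz).$$
By (2.3), $\partial_tq_t=\operatorname{div}V$. For such a curve the Benamou–Brenier inequality [1, Theorem 8.3.1] states that $W_2(q_0,q_1)^2\le\int_0^1\!\int\|V\|^2q_t^{-1}\,\mathrm dx\,\mathrm dt$. We apply it after scaling coordinate $j$ by $\sqrt{\lambda_j}$. The squared distance in the first $N$ coordinates is then at most
$$\int_0^1\sum_{j\le N}\lambda_j\int\frac{V_j^2}{q_t}\,\mathrm dx\,\mathrm dt\le\sup_t\|\gamma/q_t\|_{L^2}\sum_{j\le N}\lambda_j\|V_j/\gamma\|_{L^4}^2 .$$
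Convexity of $y\mapsto1/y$ and Lemma 2.2 give $\|\gamma/q_t\|_{L^2}\le2$.

Finally, let $K\ge4/\epsilon^2$. For $j\le N$ we have $(h/R_j)^2\le\min\{1,Kh^2S_j\}$, and for $j>N$ this minimum is $1$. So (2.1) follows from (2.2), (2.4) and the triangle inequality, after enlarging $K$. ∎

### 2.2. Arbitrary Gaussian mixtures

For lower bounds we use that empirical variances concentrate under each component of an accurate Gaussian mixture. This needs proof, because an arbitrary component could spread them out through a few large eigenvalues.

**Theorem 2.4.** *Let $\theta$ be a random variable and $Y=(Y^1,Y^2)$ a random vector in $\mathbb R^N\times\mathbb R^N$. Suppose that, given $\theta$, each $Y^i$ is centred Gaussian with covariance $\preceq\mathrm{Id}$. Put*
$$T(Y):=\tfrac1N\big(\|Y^1\|^2,\|Y^2\|^2\big),\qquad v=(v_1,v_2):=\mathbb E[T(Y)\mid\theta].$$
*Let $w$ be the $W_2$ distance from the law of $Y$ to any mixture of $m$ Gaussians. Then for $c>0$, $\tau\ge64$ and $\delta:=\tau N^{-1/2}$,*
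$$w^2\ge\mathbb P(v_1\ge c)-\frac{70}\tau\,\mathbb P\big(v_1\ge\tfrac c4\big)-m\sup_{y\in\mathbb R^2}\mathbb P\big(v_1\ge c,\ \|v-y\|_1\le\delta\big)-\frac mN-\frac{280}{c\sqrt N}.$$

*Proof.* Construct on one probability space $\theta$, $Y$, a sample $Z$ of the mixture and its component label $J$, with $\mathbb E\|Y-Z\|^2=w^2$. Write $\mathbb E_j$ for the expectation given $J=j$. Call $j$ *good* if $\mathbb P(J=j)\ge1/N$ and $\mathbb E_j\|Y-Z\|^2\le1$. Then $\mathbb P(J\text{ not good})\le m/N+w^2$.

Fix a good $j$ and one of the two blocks, and drop its superscript. Let $A$ be symmetric with $\|A\|_F=1$. Given $\theta$, the variable $Y^TAY$ has mean at most $\sqrt N$ and variance at most $2$. Since $\mathbb P(J=j)\ge1/N$, the Cauchy–Schwarz inequality gives $\mathbb E_jY^TAY\le\sqrt N+\sqrt{2N}$. Together with $ZZ^T\preceq2YY^T+2(Y-Z)(Y-Z)^T$, this yields
$$\|\mathbb E_jYY^T\|_F\le3\sqrt N,\qquad\|\mathbb E_jZZ^T\|_F\le8\sqrt N.$$
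In particular, the two traces are at most $3N$ and $8N$. As $Z$ is Gaussian given $J=j$, the conditional variance of $\|Z\|^2$ is at most $2\|\mathbb E_jZZ^T\|_F^2\le128N$. Moreover,
$$\mathbb E_j\big|\|Y\|^2-\|Z\|^2\big|\le(\mathbb E_j\|Y+Z\|^2)^{1/2}\le\sqrt{3N}+\sqrt{8N}.$$
Put $y_j:=\mathbb E_jT(Z)$. Adding the two blocks gives the first inequality below, and the second follows from $\operatorname{Var}(\|Y^i\|^2\mid\theta)\le2N$:
$$\mathbb E_j\|T(Y)-y_j\|_1\le\frac{32}{\sqrt N},\qquad\mathbb E\big[\|T(Y)-v\|_1\mid\theta\big]\le\frac3{\sqrt N}. \tag{2.5}$$

By (2.5), the event $\mathcal B=\{J\text{ good},\ \|v-y_J\|_1>c/4\}$ has probability at most $140/(c\sqrt N)$. Let $\mathcal J$ be the set of good $j$ for which the first entry of $y_j$ is at least $c/2$. Then $\mathbb P(J\in\mathcal J)\le\mathbb P(v_1\ge c/4)+\mathbb P(\mathcal B)$.

Suppose that $v_1\ge c$, that $J$ is good and that $\mathcal B$ fails. Then $J\in\mathcal J$, and one of the following events occurs.

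1. $v_1\ge c$ and $\|v-y_j\|_1\le\delta$ for some $j\in\mathcal J$. This has probability at most $m$ times the supremum in the claim.
2. $v_1\ge c$ and $\|T(Y)-v\|_1>\delta/2$. By (2.5), this has probability at most $6\,\mathbb P(v_1\ge c)/\tau$.
3. $J\in\mathcal J$ and $\|T(Y)-y_J\|_1>\delta/2$. By (2.5), this has probability at most $64\,\mathbb P(J\in\mathcal J)/\tau$.

Adding these bounds to $\mathbb P(\mathcal B)$ and $\mathbb P(J\text{ not good})$ proves the claim. ∎

## 3. Quadrature for the inner layer

Let $\Theta\subset\mathbb R^p$ be compact and fix a degree $r$. We approximate $\mu$ as follows.

1. Partition $\Theta$ into cells $\Theta_i$, discarding null sets. Let $\pi_i$ be the conditional law of $\theta$ in $\Theta_i$.
2. Replace $\pi_i$ by a probability measure $\widehat\pi_i$ on the closed cell with the same moments up to degree $r$. By Tchakaloff's theorem [3], $\binom{r+p}{p}$ atoms suffice. On an interval, the Gauss rule of $\pi_i$ with $\lceil(r+1)/2\rceil$ nodes does so.
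3. Set $\widehat\mu:=\sum_i\mu'(\Theta_i)\,\widehat\pi_iM=\sum_{j\le m}w_j\mathrm N(0,C(\theta_j))$.

Mixing the optimal couplings of the cells gives
$$W_2(\mu,\widehat\mu)^2\le\sum_i\mu'(\Theta_i)\,W_2(\pi_iM,\widehat\pi_iM)^2. \tag{3.1}$$

For a field discretized at $n$ points, each $C(\theta_j)$ can be replaced once and for all by an ordinary ACA approximation $\widehat C_j\preceq C(\theta_j)$. By [8, Theorem 2.6], this adds at most $(\sum_jw_j\operatorname{trace}(C(\theta_j)-\widehat C_j))^{1/2}$ to the error. With rank $d$, the offline phase takes $\mathcal O(mnd^2)$ operations and $\mathcal O(mnd)$ storage. A sample takes one draw of a node and $\mathcal O(nd)$ operations. No separable expansion of the kernel is needed. Note that the rates below concern the law of the field, not the joint law of field and parameter.

## 4. Isotropic covariance kernels

Let $D\subset\mathbb R^\ell$ be nonempty, open and bounded. We extend functions by zero outside $D$ and use the unitary Fourier transform. The covariance operators below have the form $\langle C(\theta)g,g\rangle=\int f_\theta|\widehat g|^2\,\mathrm d\xi$ with an even spectral density $f_\theta>0$.

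Fix a reference parameter $\theta_0$ with density $f_0$ and eigenpairs $(\lambda_j,\phi_j)$. The functions $g_j:=(f_0/\lambda_j)^{1/2}\widehat\phi_j$ are orthonormal in $L^2(\mathbb R^\ell)$. For a chart $z\mapsto\theta(z)$ with $\theta(0)=\theta_0$ we have $E_{ij}(z)=\int(f_{\theta(z)}/f_0-1)g_j\overline{g_i}$. Bessel's inequality and Plancherel's identity give
$$\sum_i|E_{ij}(z)|^2\le\int\Big|\frac{f_{\theta(z)}}{f_0}-1\Big|^2|g_j|^2,\qquad\int\frac{|g_j|^2}{f_0}=\frac1{\lambda_j}. \tag{4.1}$$
In each application below, holomorphy of $E_{ij}$ follows by dominated convergence from the bound used in (4.1).

### 4.1. Matérn covariance

The Matérn kernel with variance $\sigma^2$, correlation length $\rho$ and smoothness $\nu$ is
$$\sigma^2\frac{2^{1-\nu}}{\Gamma(\nu)}(\kappa\|x-y\|)^\nu K_\nu(\kappa\|x-y\|),\qquad\kappa=\sqrt{2\nu}/\rho.$$
We use the coordinates $\theta=(s,k,\nu)$ with $s=\log\sigma^2$ and $k=\log\kappa$, also for the moments in Section 3. Then [13]
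$$f_\theta(\xi)=A(\nu)\,e^{s+2\nu k}\,(e^{2k}+|\xi|^2)^{-\nu-\ell/2},\qquad A(\nu)=(4\pi)^{\ell/2}\frac{\Gamma(\nu+\ell/2)}{\Gamma(\nu)}.$$

Each random parameter among $\sigma^2,\rho,\nu$ ranges over a compact interval in $(0,\infty)$, and the others are fixed. We assume that the joint density of the random parameters is bounded above and away from zero. We write $[\underline\nu,\overline\nu]$ for the range of $\nu$, which may be a single point, and consider the following cases.

| Case | Random parameters | Rate $\varepsilon_m$ |
|---|---|---|
| (A) | $\rho$ | $m^{-1-2\nu/\ell}$ |
| (B) | $\rho,\nu$ | $m^{-1/2-\underline\nu/\ell}(\log m)^{-1-\underline\nu/\ell}$ |
| (C), $\ell\le4$ | $\rho,\sigma^2$ | $m^{-1-2\nu/\ell}$ |
| (C), $\ell\ge5$ | $\rho,\sigma^2$ | $m^{-(\ell+2\nu)/(2\ell-4)}$ |

Let $\Theta^+$ be a compact box with smoothness range $[\underline\nu,\overline\nu]$ that contains $\Theta$ with margin $1$ in $s$ and $k$. Constants in $\lesssim$, $\asymp$ and $\mathcal O$ are uniform over $\Theta^+$ and independent of $m$, $N$ and $j$. For $\theta_0=(s_0,k_0,\nu_0)\in\Theta^+$ we put
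$$\alpha:=1+2\nu_0/\ell,\qquad u(\xi):=(1+|\xi|^2)^{\ell/2},$$
and we define $\underline\alpha,\overline\alpha$ from $\underline\nu,\overline\nu$ in the same way. Then $f_0\asymp u^{-\alpha}$, and the set $\{u\le t\}$ has volume $\mathcal O(t)$.

We also need localized test functions. Apply a power of the Laplacian of order at least $\overline\nu+\ell+1$ to a nonzero real function in $C_c^\infty((0,1)^\ell)$, and normalize the result $\psi$ in $L^2$. For fixed $t$, the functions
$$\psi_{t,i}:=t^{\ell/2}\psi(t\,\cdot-i),\qquad i\in\mathbb Z^\ell,$$
are orthonormal with disjoint supports. Since $D$ contains a cube, for every $N$ there is $t\ge1$ with $t\asymp N^{1/\ell}$ such that $D$ supports $N$ of them at scale $t$, and also $N$ at scale $2t$.

The eigenvalue decay in the next lemma is classical [14]. We include a proof to obtain uniform constants.

**Lemma 4.1.** *We have $\sum_j|g_j(\xi)|^2\lesssim1$ for all $\xi$, and $\lambda_j\asymp j^{-\alpha}$.*

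*Proof.* Take $\chi\in C_c^\infty(\mathbb R^\ell)$ with $\chi=1$ on $D$. From $\phi_j=\chi\phi_j$ we obtain
$$g_j(\xi)=(2\pi)^{-\ell/2}\int\widehat\chi(\xi-\eta)\sqrt{f_0(\xi)/f_0(\eta)}\;g_j(\eta)\,\mathrm d\eta .$$
Since $f_0(\xi)/f_0(\eta)\lesssim u(\xi-\eta)^{\overline\alpha}$, Bessel's inequality proves the first claim.

It follows that, for a small constant $c$, at least half of the mass of $\sum_{i\le j}|g_i|^2$ lies in $\{u>cj\}$. By (4.1), $j/\lambda_j\ge\sum_{i\le j}1/\lambda_i\gtrsim j^{1+\alpha}$.

Conversely, let $g$ be a unit vector in the span of $j$ functions $\psi_{t,i}$ supported in $D$, where $t\asymp j^{1/\ell}$. Then $\|\nabla g\|=t\|\nabla\psi\|$, so at least half of the mass of $|\widehat g|^2$ lies in a ball of radius $\mathcal O(t)$. Hence $\langle C(\theta_0)g,g\rangle\gtrsim j^{-\alpha}$, and the min-max principle gives $\lambda_j\gtrsim j^{-\alpha}$. ∎

### 4.2. Upper bounds

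There is $c_1>0$ such that $f_\theta(\xi)$ is holomorphic for complex increments $\theta-\theta_0=(\Delta s,\Delta k,\Delta\nu)$ of norm less than $c_1$. In this range, uniformly in $\xi$,
$$\Delta_f:=\log\frac{f_\theta}{f_0}=\Delta s+2\nu_0\Delta k-\frac2\ell\,\Delta\nu\log u+\mathcal O\big(|\Delta\nu|+|\Delta k|\,u^{-2/\ell}\big). \tag{4.2}$$
To see this, write $\log(e^{2k}+|\xi|^2)=\log(e^{2k_0}+|\xi|^2)+\mathcal O(|\Delta k|u^{-2/\ell})$ and note that the first term is $\frac2\ell\log u+\mathcal O(1)$.

We will shape the cells so that $f_\theta$ varies by a relative amount $N^{-1/2}$ at frequencies $u\approx N$.

**Lemma 4.2.** *Fix $0\le\beta<1$, $b:=\underline\nu/\ell$, $c_0>0$, and an integer $r$ with $(1-\beta)(r+1)>\overline\alpha$. Let $N$ be large, and let $\theta(z)$ be an affine chart with $\theta(0)=\theta_0\in\Theta^+$. Suppose that for complex $|z|<R:=c_0N^{-\beta/2}$ we have $|\theta(z)-\theta_0|<c_1$ and*
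$$|f_{\theta(z)}/f_0-1|^2\lesssim|z|^2\big((N/u)^\beta+(u/N)^b\big). \tag{4.3}$$
*If $\pi,\widehat\pi$ are supported in $|z|\le h:=N^{-1/2}$ and have the same moments up to degree $r$, then $W_2(\pi M,\widehat\pi M)^2\lesssim N^{-\alpha}$.*

*Proof.* For large $N$ we have $h<R$. By (4.1), Assumption 2.1 holds with $a_j\asymp\int((N/u)^\beta+(u/N)^b)|g_j|^2$. Jensen's inequality, (4.1) and Lemma 4.1 give $\int u^b|g_j|^2\lesssim\lambda_j^{-b/\alpha}\lesssim j^b$. Lemma 4.1 also gives
$$\int u^{-\beta}\sum_{j\le n}|g_j|^2\lesssim\int_{u\le n}u^{-\beta}+n\cdot n^{-\beta}\lesssim n^{1-\beta}.$$
Since $R^{-2}\lesssim N^\beta$, we obtain $h^2S_n\lesssim x^{1-\beta}+x^{1+b}$ with $x:=n/N$.

For $n=1,2,4,\dots$, the indices $n/2<j\le n$ therefore contribute to (2.1) at most a constant times
$$N^{-\alpha}x^{(1-\beta)(r+1)-\alpha}\quad\text{if }x\le1,\qquad N^{-\alpha}x^{1+b-\alpha}\quad\text{if }x>1.$$
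The first exponent of $x$ is positive and the second is negative, both uniformly in $\theta_0$. Summing the two geometric series proves the claim. ∎

**Theorem 4.3.** *For every $m\ge2$ there is a mixture $\widehat\mu$ of at most $m$ measures $\mathrm N(0,C(\theta_j))$, $\theta_j\in\Theta$, with $W_2(\mu,\widehat\mu)\lesssim\varepsilon_m$. In case (C) with $\ell\le4$, the bound is instead $\mathcal O(m^\eta\varepsilon_m)$ for any fixed $\eta>0$.*

*Proof.* It suffices to treat large $m$ and to use $\mathcal O(m)$ nodes. We combine (3.1) with Lemma 4.2, taking $c_0$ small. The degree $r$ is fixed, so each cell carries $\mathcal O(1)$ nodes.

*Case (A).* Take $\Delta k=z$. By (4.2), $|\Delta_f|\lesssim|z|$, so (4.3) holds with $\beta=0$. We need $\mathcal O(N^{1/2})$ intervals of length $h$. The choice $N=m^2$ gives the error $\mathcal O(m^{-\alpha})$.

*Case (C).* Let $0\le\beta<1$ and $\beta\le4/\ell$. Take
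$$\Delta k=N^{\beta/2}z_2,\qquad\Delta s=z_1-2\nu\Delta k.$$
As $u\ge1$, (4.2) gives $|\Delta_f|\lesssim|z|(1+(N/u)^{\beta/2})$. This is bounded for $|z|<R$, so (4.3) holds. The cells are rectangles with side $h/2$ in $s+2\nu k$ and side $N^{\beta/2}h/2$ in $k$, each with a reference point in $\Theta$. There are $\mathcal O(N^{1-\beta/2})$ of them. The choice $N=m^{2/(2-\beta)}$ gives the error $\mathcal O(m^{-\alpha/(2-\beta)})$. For $\ell\ge5$ take $\beta=4/\ell$. For $\ell\le4$ take $\beta$ close to $1$.

*Case (B).* Take $\beta=1/2$ and the sheared chart
$$\Delta\nu=z_2,\qquad\Delta k=z_1+\frac{\log N}{\ell\nu_0}\,z_2 .$$
Since $u^{-2/\ell}\log N\le|\log(N/u)|+\ell$, (4.2) gives $|\Delta_f|\lesssim|z|(1+|\log(N/u)|)$. Now (4.3) follows from $|e^{\Delta_f}-1|\le|\Delta_f|e^{|\Delta_f|}$, because $c_0$ is small.

Rough fields need finer cells. Put $L=\log m$ and cut $\Theta$ into $\mathcal O(L)$ strips $i/L\le\nu-\underline\nu<(i+1)/L$, $i\ge0$. In strip $i$ we use
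$$N=N_i:=\frac{mL}{(1+i)^2}\ge\sqrt m .$$
Cut this strip into substrips $\nu_0\le\nu<\nu_0+h/2$. Cut each substrip into parallelograms on which $k-(\nu-\nu_0)\log N/(\ell\nu_0)$ varies by $h/2$, and place the reference points on their lower edges. Since $h\log N\to0$, the parallelograms that meet $\Theta$ have reference points in $\Theta^+$.

Strip $i$ has $\mathcal O(N_i/L)$ cells, so there are $\mathcal O(m)$ cells in total. It has probability $\mathcal O(1/L)$, and its reference points satisfy $\alpha\ge\underline\alpha+2i/(\ell L)$. Hence
$$W_2(\mu,\widehat\mu)^2\lesssim\frac1L\sum_iN_i^{-\underline\alpha-2i/(\ell L)}\le\frac{(mL)^{-\underline\alpha}}L\sum_i(1+i)^{2\underline\alpha}e^{-i/\ell}\lesssim\varepsilon_m^2 .\qquad∎$$

**Example 4.4.** The Matérn experiment in [8, Section 5.2] has $\ell=2$ and $\nu=5/2$, so $\alpha=7/2$ and $r=3$ suffices. The composite two-point Gauss rule thus converges like $m^{-7/2}$. For any $\nu$ in case (A), Karhunen–Loève truncation at rank $d$ has error of order $d^{-\nu/\ell}$. To match it, $m\asymp d^{\nu/(\ell+2\nu)}=o(\sqrt d)$ factorizations are enough.

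**Remark 4.5.** In case (A), the convergence history of ACA also bounds the quadrature error. The first inequality in (4.1) holds for the covariance matrix at any $n$ distinct points, with Fourier sums in place of Fourier transforms. Hence $a_j\lesssim1$, with constants independent of the points. Fix $r\ge1$ and put $\omega_i=\min\{1,h^2i\}^r$. Let $C=C(\theta_0)$, and let $\widehat C^{(i)}$ be its ACA approximation after at most $i$ steps. Summation by parts in (2.1), together with $\sum_{j>i}\lambda_j\le\operatorname{trace}(C-\widehat C^{(i)})$, gives for small $h$
$$W_2(\pi M,\widehat\pi M)^2\lesssim h^2\sum_{0\le i<h^{-2}}(\omega_{i+1}-\omega_i)\operatorname{trace}\big(C-\widehat C^{(i)}\big).$$

### 4.3. Lower bounds

We apply Theorem 2.4 to quadratic variations at two scales. Such statistics are standard for estimating smoothness [6]. Anderes [2] used quadratic variations to separate variance from correlation length when $\ell\ge5$, which is impossible for $\ell\le3$ [16].

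**Theorem 4.6.** *In all cases, $\mathcal E_m\gtrsim\varepsilon_m$ for $m\ge2$.*

*Proof.* As $\mathcal E_m$ is nonincreasing, we may take $m$ large. Let $N$ be large and choose $t\asymp N^{1/\ell}$ as in Section 4.1. For $X\sim\mu$ define
$$Y^1:=c_2\,t^{\underline\nu+\ell/2}\big(\langle X,\psi_{t,i}\rangle\big)_i\in\mathbb R^N,$$
and define $Y^2$ likewise with $2t$ in place of $t$. For a unit vector $a\in\mathbb R^N$,
$$\operatorname{Var}(a^TY^1\mid\theta)\lesssim c_2^2\int|\xi|^{-2\nu-\ell}|\widehat\psi(\xi)|^2\Big|\sum_ia_ie^{-\mathrm i\langle i,\xi\rangle}\Big|^2\mathrm d\xi\lesssim c_2^2 .$$
The last step is Parseval's identity: $|\xi|^{-2\nu-\ell}|\widehat\psi|^2$ is bounded and rapidly decreasing, so its periodization is bounded. The same holds for $Y^2$. Thus Theorem 2.4 applies for a small constant $c_2$.

The map $X\mapsto Y$ is linear with norm $\mathcal O(N^{\underline\alpha/2})$, and it sends Gaussian mixtures to Gaussian mixtures. If $w$ is the infimum of the distances in Theorem 2.4, then
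$$\mathcal E_m^2\gtrsim N^{-\underline\alpha}w^2. \tag{4.4}$$

To compute $v$, let
$$\Psi(\nu,x):=\log\Big(c_2^2A(\nu)\int(x+|\xi|^2)^{-\nu-\ell/2}|\widehat\psi(\xi)|^2\,\mathrm d\xi\Big).$$
Because $\widehat\psi$ vanishes to high order at $0$, this function is $C^2$ up to $x=0$, and $\partial_x\Psi<0$. With $x=e^{2k}t^{-2}$,
$$\begin{aligned}\Phi_1&:=\log v_1=s+2\nu k-2(\nu-\underline\nu)\log t+\Psi(\nu,x),\\ \Phi_2&:=\log(v_1/v_2)=2(\nu-\underline\nu)\log2+\Psi(\nu,x)-\Psi(\nu,x/4).\end{aligned}$$
For large $t$ we have on $\Theta^+$
$$\begin{aligned}\partial_s\Phi_1&=1,&\partial_k\Phi_1&\asymp1,&|\partial_\nu\Phi_1|&\lesssim\log t,\\ \partial_s\Phi_2&=0,&-\partial_k\Phi_2&\asymp t^{-2},&\partial_\nu\Phi_2&\asymp1.\end{aligned} \tag{4.5}$$

Note that $v_2\asymp v_1\asymp t^{-2(\nu-\underline\nu)}$. Fix $c$ so small that $v_1\ge c$ whenever $\nu-\underline\nu\le1/\log t$. Then
$$\mathbb P(v_1\ge c)\asymp\mathbb P(v_1\ge c/4)\asymp q,$$
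where $q=1/\log N$ in case (B) and $q=1$ otherwise. Fix $\tau$ so large that the first two terms in Theorem 2.4 add up to at least $c_3q$, with $c_3>0$.

On a set $\Omega=\{\theta\in\Theta:v_1\ge c,\ \|v-y\|_1\le\delta\}$, both $\Phi_1$ and $\Phi_2$ vary by $\mathcal O(\delta)$. We bound $\mu'(\Omega)$ using (4.5).

- In case (A), $k$ varies by $\mathcal O(\delta)$. So $\mu'(\Omega)\lesssim N^{-1/2}$.
- In case (B), two points of $\Omega$ satisfy $|\Delta\nu|\lesssim\delta+t^{-2}|\Delta k|$ and $|\Delta k|\lesssim\delta+|\Delta\nu|\log t$. Hence $\nu$ varies by $\mathcal O(\delta)$. For fixed $\nu$, so does $k$. By Fubini's theorem, $\mu'(\Omega)\lesssim N^{-1}$.
- In case (C), $k$ varies by $\mathcal O(\min\{1,\delta t^2\})$. For fixed $k$, $s$ varies by $\mathcal O(\delta)$. So $\mu'(\Omega)\lesssim\min\{N^{-1/2},N^{2/\ell-1}\}$.

Let $K_2$ be a large constant. Take $N=\lceil K_2m\log m\rceil$ in case (B), $N=\lceil K_2m^{\ell/(\ell-2)}\rceil$ in case (C) with $\ell\ge5$, and $N=\lceil K_2m^2\rceil$ otherwise. For large $m$, the last three terms in Theorem 2.4 then subtract at most $c_3q/2$. Thus $w^2\gtrsim q$, and (4.4) gives $\mathcal E_m^2\gtrsim qN^{-\underline\alpha}\asymp\varepsilon_m^2$. ∎

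### 4.4. Gaussian covariance

The constant in Theorem 2.3 does not depend on $r$, so the degree may grow with $m$.

**Corollary 4.7.** *Consider the kernel $\sigma^2\exp(-\|x-y\|^2/(2\rho^2))$, where $\rho$ has any distribution on a compact interval in $(0,\infty)$. Then $\mathcal E_m\lesssim\exp(-cm^{2/(\ell+4)})$ for some $c>0$.*

*Proof.* Here $f_\rho=\sigma^2(2\pi)^{\ell/2}\rho^\ell e^{-\rho^2|\xi|^2/2}$. If a unit vector $g\in L^2(D)$ is orthogonal to all polynomials of degree less than $d$, Taylor's formula gives $|\widehat g(\xi)|\lesssim(K_3|\xi|)^d/d!$. Hence $\lambda_{d^\ell+1}\le K_4^d/d!$, with constants $K_3,K_4$, and so $\lambda_j\lesssim\exp(-j^{1/\ell})$.

Use the chart $\rho=\rho_0e^z$ and put $x=\rho_0^2|\xi|^2/2$. Then $|\log(f_\rho/f_0)|\lesssim|z|(1+x)$ for $|z|\le1$. For an integer $L\ge4$ and $|z|<R:=c_0/L$, with $c_0$ small, this yields
$$|f_\rho/f_0-1|^2\lesssim|z|^2L^2e^{x/L}.$$
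By (4.1) and Jensen's inequality we may take $a_j\asymp L^2\lambda_j^{-1/L}$.

There are $\mathcal O(L^\ell)$ indices with $\lambda_j\ge e^{-L}$, and they satisfy $S_j\lesssim L^{\ell+2}$. Choose $h\asymp L^{-1-\ell/2}$ so that $h<R$ and $Kh^2S_j\le1/e$ for these indices, and take $r=L$. Then (2.1) is at most a constant times
$$e^{-L}\sum_j\lambda_j+\sum_{\lambda_j<e^{-L}}\lambda_j^{3/4}\lesssim e^{-L/2}.$$
The rule of Section 3, applied in $\log\rho$, has $\mathcal O(L/h)=\mathcal O(L^{(\ell+4)/2})$ nodes. The claim follows from (3.1). ∎

## 5. Conclusions

We have determined how well a shallow Matérn process can be approximated in $W_2$ by $m$ Gaussian measures. Quadrature in the parameter converges faster than quantization, at a rate set by the smoothness of the samples. Gaussians from outside the Matérn family cannot improve this rate. The order is exact for a random correlation length, for random correlation length and smoothness, and for random correlation length and variance when $\ell\ge5$.

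Two gaps remain. With random variance and $\ell\le4$, our bounds differ by a factor $m^{o(1)}$. For the Gaussian kernel we have only an upper bound, and we do not claim that its exponent is optimal.
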